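\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{From Gradient Flow to SGD without a Potential:\\ Optimal Learning Rates from the Convergence Time of the Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kale, Lee, De Sa, Sekhari and Sridharan (2022) showed that Stochastic Gradient Descent (SGD) learns when Gradient Flow (GF) on the population loss converges, provided that a Lyapunov potential built from the flow has a self-bounding Hessian. We remove this proviso for losses with a bounded, Lipschitz Hessian, and we determine how many samples are then needed. Our main tool is a converse to {\L}ojasiewicz's theorem: any convergence rate of GF on a sublevel set forces a lower bound on the gradient that is polynomial in the convergence time and free of the dimension. If GF has the rate $t^{-p}$, then with high probability the last iterate of plain SGD has loss $\widetilde O(T^{-p/(7-p)})$ for $p\le3$ and $\widetilde O(1/T)$ for $p>3$. For every $p$, no algorithm using stochastic gradients does better, up to logarithmic factors. Without a bound on the continuity of the Hessian, every algorithm needs a number of samples exponential in the convergence time of GF.
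\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) is the standard way to train non-convex models, and Gradient Flow (GF) on the population loss is the standard way to reason about it. An analysis of GF involves no noise and no step size, and it usually ends with a bound on the time the flow takes to reach small loss. This paper asks what such a bound says about learning.

The direct approach is to show that SGD stays near the flow, as in the ODE method \citep{benaim}. On non-convex losses nearby paths can separate exponentially fast, so this can require steps exponentially small in the running time \citep{elkabetz}. \citet{kale} avoid comparing paths. They turn an admissible rate for GF into a potential $\Phi$ with $\ip{\nabla\Phi,\nabla F}\ge g(F)$. Their main result (Theorem~5) is that a random iterate $\widehat w_T$ of SGD satisfies $g(F(\widehat w_T))=\widetilde O(1/\sqrt T)$ with probability $0.7$, \emph{if} $\|\nabla^2\Phi\|$ is bounded by a function of $\Phi$. This condition has to be checked anew for each problem, and they leave an end-to-end theorem as an open question. Later work in this framework, on Langevin dynamics and on sampling, also relies on regular potentials \citep{css,cs}. A separate line of work starts from a Kurdyka--{\L}ojasiewicz (K{\L}) inequality \citep{fontaine,fatkhullin,masiha22,masiha26}. Such an inequality says that the flow makes progress at every instant, whereas a convergence rate allows it to stall for long periods.

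We give an end-to-end theorem whose hypotheses concern only the loss, the noise and the convergence time of GF on a sublevel set. Our contributions are the following.
\begin{itemize}
\item If the Hessian is Lipschitz, every convergence rate of GF implies a K{\L} inequality with polynomial, dimension-free constants (Theorem~\ref{thm:converse}). The loss is thus its own potential, and the rate need not be admissible.
\item Let the Hessian be $\rho$-Lipschitz and the noise have size $\sigma$. If GF needs time $\tau$ to reduce a loss of order $\eps$ by a constant factor, then the noise-dependent part of the sample complexity of doing so with SGD is
\begin{equation}\label{eq:headline}
\widetilde O\Big(\frac{\sigma^2\tau}{\eps}+\sigma^2\rho^4\eps\,\tau^7\Big).
\end{equation}
The guarantee holds for the last iterate and with high probability (Theorem~\ref{thm:sgd}).
\item The bound \eqref{eq:headline} is optimal among all algorithms, up to logarithms. If $\rho$ is unrestricted, the sample complexity is exponential in $\tau$ (Theorem~\ref{thm:lower}).
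\item For the flow rate $t^{-p}$, the optimal learning rate is $T^{-p/(7-p)}$ when $p\le3$ and jumps to $1/T$ when $p>3$, up to logarithms. Plain SGD attains it (Theorem~\ref{thm:poly}).
\end{itemize}
Our hypotheses and those of \citet{kale} are not nested. We ask for more smoothness of the loss and for a rate that is uniform on some sublevel set, and we ask nothing of any potential. The exponential lower bound shows that a Lipschitz gradient alone cannot replace their assumption on the potential.

\section{Setup}

We minimize a function $F:\R^d\to[0,\infty)$ with $\inf F=0$.

\paragraph{Stochastic Gradient Descent (SGD).} An oracle answers a query $w$ with $\nabla F(w)+\xi$, where $\xi$ is drawn afresh from a mean-zero law that may depend on $w$. In learning, $F$ is the population loss and the answer is the gradient of the loss on a new sample. SGD with step size $\eta$ is the recursion
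\[
w_{t+1}=w_t-\eta(\nabla F(w_t)+\xi_t),
\]
and it returns $w_T$. In lower bounds, an \emph{algorithm} is any randomized procedure that makes $T$ adaptive queries to the oracle and returns a point $\widehat w$.

\paragraph{Gradient Descent (GD).} This is the case $\xi_t=0$.

\paragraph{Gradient Flow (GF).} A GF path is a solution of $\dot w(t)=-\nabla F(w(t))$. The loss is non-increasing along it.

\paragraph{Additional notation.} Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides logarithmic factors, none of which involves $d$. For a symmetric matrix $J$, we write $P_+$ and $P_-$ for the projections onto its non-negative and negative eigenspaces, and $J_+=JP_+$.

\section{Gradient Flow, Potentials and Geometry}\label{sec:gf}

We describe the convergence of GF by the time it takes to reach each level of the loss.

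\begin{assumption}[Regularity]\label{ass:reg}
$F$ is twice differentiable, $\|\nabla^2F\|\le L$, and $\nabla^2F$ is $\rho$-Lipschitz, where $L,\rho>0$.
\end{assumption}

\begin{definition}[Flow times]
A non-increasing function $\tau:(0,\Delta]\to[1/L,\infty)$ is a flow time for $F$ at height $\Delta$ if every GF path with $F(w(0))\le\Delta$ satisfies $F(w(\tau(z)))\le z$ for all $z\in(0,\Delta]$. We write
\[
K(z)=1+\rho^2z\,\tau(z)^3 .
\]
\end{definition}

A flow time can always be increased, so the convention $\tau\ge1/L$ excludes no function. For example, the rate $F(w(t))\le At^{-p}$ gives $\tau(z)=\max\{(A/z)^{1/p},1/L\}$. Section~\ref{sec:init} relaxes Assumption~\ref{ass:reg} to a self-bounding condition.

Suppose that the gradient at $w$ is small. Negative curvature may amplify it by a factor $e^{L\tau}$ along the path from $w$, so this path only shows that $\|\nabla F(w)\|\gtrsim e^{-L\tau}$. The key observation is that some \emph{other} path nearby is slow.

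\begin{lemma}[Slow paths]\label{lem:slow}
Let $\nabla^2F$ be $\rho$-Lipschitz, let $\tau>0$, and suppose that $\gamma=\|\nabla F(w)\|<1/(2\rho\tau^2)$. Then there is a GF path $u$ such that, for all $t\in[0,\tau]$,
\[
\|u(t)-w\|\le2\gamma\tau\qquad\text{and}\qquad|F(u(t))-F(w)|\le3\gamma^2\tau .
\]
\end{lemma}

To find the path we prescribe its stable component at time $0$ and its unstable component at time $\tau$. This is the classical Lyapunov--Perron device, in the boundary value form of \citet{shilnikov}. On a finite time interval it needs no spectral gap, because the Hessian is symmetric.

\begin{theorem}[From gradient flow to a gradient inequality]\label{thm:converse}
Let $F$ satisfy Assumption~\ref{ass:reg} and have flow time $\tau$ at height $\Delta$. Then, for every $z\in(0,\Delta]$,
\begin{equation}\label{eq:KL}
\|\nabla F(w)\|^2\ge\frac{z}{4\,\tau(z)K(z)}\qquad\text{whenever}\quad 2z\le F(w)\le\Delta-z .
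\end{equation}
\end{theorem}

In the language of \citet{kale}, $\Phi=F$ is an admissible potential on $\{F\le2\Delta/3\}$ with $g(2z)=z/(4\tau(z)K(z))$, and its Hessian is bounded by assumption. \citet{bolte} characterize K{\L} inequalities through the lengths of piecewise gradient curves, which may be restarted at any level. Theorem~\ref{thm:converse} uses only the time taken by unbroken paths.

\subsection{Geometric Interpretation}

A path that loses value $z$ in time $\tau$ travels a distance of at most $\sqrt{z\tau}$. Over that distance the error of the quadratic model is of order $\rho(z\tau)^{3/2}$, so $K(z)-1$ is the square of the relative error. When $K$ is of order one, \eqref{eq:KL} reads $\|\nabla F\|^2\gtrsim z/\tau$. When $K$ is large it reads $\|\nabla F\|\gtrsim1/(\rho\tau^2)$. The second regime corresponds to the bottleneck $F'(w)=\gamma+\rho w^2/2$, which GF crosses in time at most $\pi\sqrt{2/(\rho\gamma)}$.

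As an illustration, suppose that $F(w(t))\le\kappa e^{-\lambda t}F(w(0))$ for all paths, where $\kappa\ge1$. The proof of Theorem~\ref{thm:converse} does not use $L$, and we may apply it with $z=F(w)/2$, $\Delta=3z$ and $\tau=\log(3\kappa)/\lambda$. This gives
\[
\|\nabla F(w)\|^2\ge\frac{F(w)}{8\tau\,(1+\rho^2\tau^3F(w))},
\]
which is a Polyak--{\L}ojasiewicz (P{\L}) inequality on every sublevel set. Proposition~1 of \citet{kale} treats $\kappa=1$, where the rate can be differentiated at $t=0$. In fact, any rate faster than $t^{-3}$ already forces a P{\L} inequality.

\begin{proposition}\label{prop:gap}
There is an absolute constant $c>0$ such that the following holds in the setting of Theorem~\ref{thm:converse}. If $0<z_*\le\Delta/2$ and $\rho^2z\tau(z)^3\le c$ for all $z\le z_*$, then
\[
\|\nabla F(w)\|^2\ge\tfrac12(\rho^2z_*)^{1/3}F(w)\qquad\text{whenever } F(w)\le z_* .
\]
\end{proposition}

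The proof establishes a spectral gap for the Hessian at every minimizer. It is related to the equivalence between the P{\L} and Morse--Bott properties \citep{rebjock}.

\section{Stochastic Gradient Descent and Gradient Descent}\label{sec:sgd}

We use the following condition on the noise.

\begin{assumption}[Noise regularity]\label{ass:noise}
At every $w$ with $F(w)\le\Delta$, the noise satisfies $\E\exp(\|\xi\|^2/\sigma^2)\le2$.
\end{assumption}

The condition $\Pr(\|\xi\|^2\ge t\chi(F(w)))\le e^{-t}$ of \citet{kale} implies this one with $\sigma^2=2\chi(\Delta)$. We first state what no algorithm can achieve.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $L,\rho,\sigma,\eps,\tau>0$ with $L\tau\ge2$, put $\bar K=\min\{1+\rho^2\eps\tau^3,\ e^{cL\tau}\}$, and let
\[
T\le c\,\frac{\sigma^2\tau}{\eps}\cdot\frac{\bar K^2}{\log^7(2\bar K)} .
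\]
There is a dimension $d$ such that, for every algorithm making $T$ queries, some function $F$ on $\R^d$ and some oracle with Gaussian noise have these properties.
\begin{enumerate}
\item[(a)] Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold with $\Delta=4\eps$, and $F(0)\le2\eps$.
\item[(b)] Every GF path with $F(w(0))\le4\eps$ satisfies $F(w(\tau))\le\eps/8$.
\item[(c)] The output satisfies $F(\widehat w)>\eps$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

Taking $\rho$ large shows that, when only the gradient is known to be Lipschitz, $(\sigma^2\tau/\eps)e^{\Omega(L\tau)}$ samples can be necessary.

The hard function contains a chain of $N$ hidden directions that must be learned one at a time from noisy gradients. This idea is due to \citet{carmon} and \citet{arjevani}, and we bound the progress along the chain by a standard change of measure. A chain alone will not do, because GF is slow on it too. The new ingredient is a shortcut attached to every link. A block of coordinates contracts while its link is off and expands while the link is on. A tiny bias aligns the block with a hidden direction during the contraction, and the expansion then carries it into a steep valley. GF therefore descends in time $O(\log N)$ from \emph{every} point of the sublevel set, while the noise conceals the bias from any algorithm.

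We turn to the upper bound. Inserting \eqref{eq:KL} into the usual descent inequality would lose a factor $L\tau$, because that inequality charges $L\eta^2\sigma^2$ for the noise at every step. Instead we follow SGD for time $\tau$, during which it either lowers the loss by about $z/K(z)$ or stays where $F$ is nearly quadratic. In concave directions the noise costs nothing on average. In convex directions it is damped, so its cost does not accumulate. This splitting comes from the analysis of stationary points by \citet{fang}; see \citet{cao} for a self-bounding version. We give a self-contained form that controls the loss at every iterate.

\begin{theorem}[SGD convergence guarantee]\label{thm:sgd}
Let Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold, and let $\tau$ be a flow time at height $\Delta$. Let $F(w_0)\le\Delta/2$, $0<\eps\le\Delta/2$ and $\delta\in(0,1)$. Put $z_j=2^j\eps/8$ and
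\[
\mathcal T(\eps)=\sum_{j\ge0:\ z_j\le\Delta/8}\tau(z_j)K(z_j).
\]
There are absolute constants $c,C$ such that, if
\[
\eta\le\min\Big\{\frac1L,\ \frac{c\,\eps}{\sigma^2K(\eps/8)\log^2(2T/\delta)}\Big\}
\qquad\text{and}\qquad \eta T\ge C\,\mathcal T(\eps),
\]
then with probability at least $1-\delta$ the iterates $w_0,\dots,w_T$ stay in $\{F\le\Delta\}$ and $F(w_T)\le\eps$. The flow enters only through \eqref{eq:KL} at the levels $z_j$.
\end{theorem}

For GD, the step size $1/L$ gives $F(w_T)\le\eps$ after $O(L\mathcal T(\eps))$ steps.

\begin{remark}
On problems satisfying (a) and (b) of Theorem~\ref{thm:lower}, write $K=1+\rho^2\eps\tau^3$. Theorem~\ref{thm:sgd} gives $T=\widetilde O(L\tau K+\sigma^2\tau K^2/\eps)$. The second term is \eqref{eq:headline} and does not depend polynomially on $L$. It matches Theorem~\ref{thm:lower} up to logarithms whenever $L\tau\ge C\log(2K)$.
\end{remark}

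\section{Examples: From Gradient Flow to Stochastic Gradient Descent}\label{sec:ex}

\subsection{Polynomial rates}

Fix positive numbers $p,A,L,\rho,\sigma,\Delta$. Let $\mathcal F_p$ be the class of problems, in any dimension, for which Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold, $F(w_0)\le\Delta/2$, and
\begin{equation}\label{eq:rate}
F(w(t))\le At^{-p}\quad\text{for all $t>0$ and all GF paths with } F(w(0))\le\Delta .
\end{equation}
Define $\alpha(p)=p/(7-p)$ for $p\le3$ and $\alpha(p)=1$ for $p>3$. In this section, hidden constants may depend on the six parameters.

\begin{theorem}\label{thm:poly}
The following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(a)] Given $\delta\in(0,1)$, there is a constant step size with which SGD satisfies $F(w_T)=\widetilde O(T^{-\alpha(p)})$ with probability at least $1-\delta$ on every problem in $\mathcal F_p$.
\item[(b)] Suppose that $L$ and $A$ exceed constants depending only on $p,\rho,\Delta$. Then for every algorithm there is a problem in $\mathcal F_p$ on which $F(\widehat w)=\Omega\big((T\log^7T)^{-\alpha(p)}\big)$ with probability at least $1/3$.
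\end{enumerate}
\end{theorem}

The flow rates $t^{-1}$, $t^{-2}$ and $t^{-3}$ thus correspond to the learning rates $T^{-1/6}$, $T^{-2/5}$ and $T^{-3/4}$. A regular potential with $g(z)=z$ gives the flow rate $t^{-1}$ and the learning rate $T^{-1/2}$ \citep{kale}. Part (b) shows that this learning rate cannot be deduced from the flow rate alone.

\subsection{Kurdyka--{\L}ojasiewicz functions}

Let Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold with $F(w_0)\le\Delta/2$, and suppose that $\|\nabla F\|^2\ge\lambda F^{1+\theta}$ for some $\theta\in(0,1)$. GF then has the rate $t^{-1/\theta}$, so for $\theta<1/3$ SGD has the rate $\widetilde O(1/T)$. For $\theta\ge1/3$, inequality \eqref{eq:KL} holds directly with $\tau(z)=\max\{1/L,(4\rho^2\lambda z^{1+\theta})^{-1/4}\}$. The computation for Theorem~\ref{thm:poly}(a), with $p=4/(1+\theta)$, gives the rate $\widetilde O(T^{-4/(3+7\theta)})$.

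For comparison, with only a Lipschitz gradient \citet{kale} obtain $T^{-1/(2+2\theta)}$, and \citet{fontaine} and \citet{fatkhullin} obtain $T^{-1/(1+2\theta)}$. \citet{masiha22} obtain the exponent $4/(3+7\theta)$ with a cubic Newton method that also samples Hessians.

\subsection{Initialization specific rates}\label{sec:init}

Many losses have unbounded derivatives, and have saddle points near which GF is arbitrarily slow. For the dependence on $T$, it is enough that the rate be uniform on one sublevel set, however low.

\begin{corollary}\label{cor:init}
Let $F$ be $C^3$ and let $\psi$ be positive and non-decreasing. Suppose that at every $w$ we have $\|\nabla^kF(w)\|\le\psi(F(w))$ for $k=1,2,3$ and $\E\exp(\|\xi\|^2/\psi(F(w)))\le2$. Suppose that \eqref{eq:rate} holds for some $\Delta>0$, and that $F$ tends to $0$ along the GF path from $w_0$. Then, for every $\delta\in(0,1)$ and all sufficiently large $T$, SGD from $w_0$ with a suitable constant step size satisfies $F(w_T)=\widetilde O(T^{-\alpha(p)})$ with probability at least $1-\delta$.
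\end{corollary}

Here the constants depend on $w_0$ and $\psi$. The threshold on $T$ may be exponential in the time GF needs to enter $\{F\le\Delta/4\}$.

Consider phase retrieval, whose population loss is proportional to $F(w)=\|w\|^2-\ip{w,w^*}^2+\frac34(\|w\|^2-1)^2$ with $\|w^*\|=1$. \citet[Lemma~2]{kale} show that $F(w(t))\le F(w_0)\exp(-t+\ip{w_0,w^*}^{-2})$. A low sublevel set lies close to $\pm w^*$, so this rate is uniform there. Corollary~\ref{cor:init} then gives $\widetilde O(1/T)$ whenever $\ip{w_0,w^*}\ne0$, where their Theorem~7 derives $\widetilde O(1/\sqrt T)$ from the same flow rate. The faster rate is the one expected from local strong convexity, which we did not need to verify.

\section{Conclusion}

For losses with a bounded, Lipschitz Hessian, a convergence rate for GF on a sublevel set is by itself a learning guarantee, and plain SGD makes essentially the best use of it. Some questions remain open.
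\begin{itemize}
\item Our bounds differ by logarithmic factors, and we do not know whether the noiseless term $L\tau K$ is optimal.
\item The lower bound concerns one fresh stochastic gradient per query. Methods that use loss values, or evaluate one sample at several points, may do better.
\item It would be useful to know when the initial phase in Corollary~\ref{cor:init} has polynomial cost.
\end{itemize}

\appendix

\section{Preliminaries}

\paragraph{Taylor bounds.} Fix $w$, and let $b=\nabla F(w)$, $J=\nabla^2F(w)$ and $Q(x)=\ip{b,x}+\frac12\ip{x,Jx}$. If $\nabla^2F$ is $\rho$-Lipschitz, then
\begin{equation}\label{eq:taylor}
|F(w+x)-F(w)-Q(x)|\le\tfrac\rho6\|x\|^3,\qquad\|\nabla F(w+x)-\nabla Q(x)\|\le\tfrac\rho2\|x\|^2 .
\end{equation}

\paragraph{Rescaling.} For $D,h>0$, replacing $F$ by $DF(\cdot/\sqrt{Dh})$ multiplies values by $D$, lengths by $\sqrt{Dh}$, gradients and noise by $\sqrt{D/h}$, and flow times and step sizes by $h$. It multiplies $L$ by $1/h$ and $\rho$ by $(Dh^3)^{-1/2}$.

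\begin{lemma}[Concentration]\label{lem:conc}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_t\in\R^d$ be martingale differences with $\E[\exp(\|X_s\|^2/\sigma_s^2)\mid\text{past}]\le2$ for deterministic $\sigma_s$. With probability at least $1-\delta$, we have $\|\sum_sX_s\|^2\le C\log(2/\delta)\sum_s\sigma_s^2$.
\item[(b)] If $\E\xi=0$ and $\E\exp(\|\xi\|^2/\sigma^2)\le2$, then $\E e^{\ip{a,\xi}}\le e^{\sigma^2\|a\|^2}$ for all $a$.
\item[(c)] If $u$ is uniform on the unit sphere of $\R^m$ and $\|y\|\le r$, then $\Pr(\ip{u,y}>1)\le e^{-m/(2r^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Euclidean case of \citet[Theorem~2.1]{jn}, and (c) is the spherical cap bound \citep[Lemma~2.2]{ball}. For (b), use $e^x\le x+e^{x^2}$ when $\sigma\|a\|\le1$, and $\ip{a,\xi}\le\sigma^2\|a\|^2/2+\|\xi\|^2/(2\sigma^2)$ otherwise. Then apply Jensen's inequality.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:kl}
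Draw a hidden parameter, and run an algorithm against one of two oracles that may depend on it. Stop the run by a rule that may depend on the parameter and on the transcript so far. Let $\mathsf P$ and $\mathsf P'$ be the two joint laws of the parameter and the stopped transcript. Suppose that the Kullback--Leibler divergences between the two laws of the answer, summed over the answered queries, never exceed $\mathcal D$. Then every event $E$ satisfies
\[
\mathsf P(E)\log\frac1{\mathsf P'(E)}\le\mathcal D+\log2 .
\]
\end{lemma}
\begin{proof}
The chain rule gives $\mathrm{KL}(\mathsf P\|\mathsf P')\le\mathcal D$. By data processing, this divergence is at least the divergence between Bernoulli laws with means $\mathsf P(E)$ and $\mathsf P'(E)$. The latter is at least the left side minus $\log2$.
\end{proof}

\section{Proofs from Section~\ref{sec:gf}}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
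Let $J=\nabla^2F(w)$, $r=2\gamma\tau$ and $n(x)=\nabla F(w+x)-Jx$. By hypothesis $\rho r\tau<1$ and $\rho r^2/2\le\gamma$. On the ball $\|x\|\le r$, the map $n$ is $\rho r$-Lipschitz and $\|n\|\le2\gamma$. For a continuous path $x:[0,\tau]\to\R^d$ in this ball, define
\[
(\mathcal Sx)(t)=-\int_0^te^{-(t-s)J}P_+n(x(s))\,ds+\int_t^\tau e^{-(t-s)J}P_-n(x(s))\,ds .
\]
Each kernel has norm at most $1$ on its range of integration. Hence $\|\mathcal Sx\|_\infty\le2\gamma\tau=r$, and $\mathcal S$ is a contraction with constant $\rho r\tau$. Its fixed point satisfies $\dot x=-Jx-n(x)=-\nabla F(w+x)$, so $u=w+x$ is a GF path.

We have $P_+x(0)=0$ and $P_-x(\tau)=0$. Thus $\ip{x(0),Jx(0)}\le0\le\ip{x(\tau),Jx(\tau)}$. Since $\gamma r+\rho r^3/6\le3\gamma^2\tau$, the bound \eqref{eq:taylor} gives
\[
F(u(0))\le F(w)+3\gamma^2\tau,\qquad F(u(\tau))\ge F(w)-3\gamma^2\tau .
\]
The claim follows because $F(u(t))$ is non-increasing.
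\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Write $\tau=\tau(z)$ and $\gamma=\|\nabla F(w)\|$, and suppose that $\gamma^2<z/(4\tau K(z))$. Then $\gamma<1/(2\rho\tau^2)$ and $3\gamma^2\tau<z$. The path from Lemma~\ref{lem:slow} satisfies $F(u(0))\le\Delta$ and $F(u(\tau))>z$. This contradicts the definition of a flow time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $0<f=F(w)\le z_*$. Inequality \eqref{eq:KL} with $z=f/2$ gives $\|\nabla F(w)\|^2\ge f/(16\tau(f/2))$. For small enough $c$, it follows that $\|\nabla F(w)\|\ge12\rho^{1/3}f^{2/3}$. The GF path from $w$ therefore has length at most $\int_0^f(12\rho^{1/3}z^{2/3})^{-1}dz$, and it converges to a point of $Z=\{F=0\}$. Thus
\begin{equation}\label{eq:growth}
\operatorname{dist}(w,Z)\le\tfrac14(F(w)/\rho)^{1/3}\qquad\text{whenever }F(w)\le z_* .
\end{equation}

Let $\lambda_*=(\rho^2z_*)^{1/3}$. We claim that at any $o\in Z$, the positive semidefinite matrix $J=\nabla^2F(o)$ has no eigenvalue $\lambda\in(0,\lambda_*)$. Suppose that $e$ is a unit eigenvector for such a $\lambda$, and let $t=\lambda/(3\rho)$. By \eqref{eq:taylor}, $F(o+te)\le2\rho t^3\le z_*$. By \eqref{eq:growth}, some $o'\in Z$ lies within $t/2$ of $o+te$. Then
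\[
0=\ip{\nabla F(o'),e}\ge\lambda\frac t2-\frac\rho2\Big(\frac{3t}2\Big)^2=\frac38\rho t^2>0,
\]
which proves the claim.

Now let $f=F(w)\le z_*$, let $o$ be a nearest point of $Z$, and put $x=w-o$. By \eqref{eq:growth}, $\rho\|x\|^3\le f/64$. So \eqref{eq:taylor} gives $\ip{x,Jx}\ge f$, and the claim gives $\|Jx\|^2\ge\lambda_*f$. Also $\rho\|x\|^2/2\le\rho^{1/3}f^{2/3}/32\le\sqrt{\lambda_*f}/32$. Hence $\|\nabla F(w)\|\ge\frac{31}{32}\sqrt{\lambda_*f}$.
\end{proof}

\section{Proofs from Section~\ref{sec:sgd}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build the instance at unit scale, bound its flow time, bound the progress of any algorithm, and then rescale.

\paragraph{The function.} Fix a smooth non-decreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\bar\varphi(t)=1-\varphi(t-1),\qquad B(x)=\int_{-\infty}^x\varphi(t+2)\varphi(5-t)\,dt,\qquad\ell(s)=\varphi(s-1)\frac{s^2}2 .
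\]
Then $0\le B\le7$ and $0\le B'\le1$, with $B'=1$ on $[-1,4]$ and $B'=0$ outside $[-2,5]$. Also $B=0$ on $(-\infty,-2]$. The function $\ell$ is non-decreasing, vanishes for $s\le1$, and equals $s^2/2$ for $s\ge2$.

Let $N\ge2$ and $m\ge2$ be integers and let $H\ge0$. Put $M=M_0N$, $R=4\sqrt M$ and $\beta=N^{-2}$. The construction uses two absolute constants, $r_0$ and $M_0$, chosen below in that order. Write
\[
w=(a_1,\dots,a_N,y_0,\dots,y_N)\in(\R^m)^{2N+1}.
\]
For hidden unit vectors $u_1,\dots,u_N,v_0,\dots,v_N\in\R^m$, set
\[
x_0=2,\qquad x_i=\bar\varphi(\|a_i\|/r_0)\ip{u_i,a_i}\quad(1\le i\le N),\qquad s_j=\ip{v_j,y_j}\quad(0\le j\le N).
\]
The $x_i$ form the chain and the $y_j$ are the shortcuts. Define
\begin{align*}
\Psi&=\sum_{i=1}^N\Big[4\varphi(x_{i-1}-1)B(x_i)+4B(x_i-3)+2\varphi(x_i-2)B\big(\tfrac12\|y_i\|^2\big)+\beta B(s_i)\Big]\\
&\qquad+4\varphi(x_N-1)B(s_0),\\
\Lambda&=\bar\varphi(\|w\|/R)\sum_{j=0}^N\ell(s_j),\qquad\mu=e^{-\Lambda/M},\\
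G&=\tfrac12\|w\|^2-\Lambda+M\mu+(100N-\Psi)+\omega(\|w\|-2R).
\end{align*}
Here $\omega$ is the $C^2$ function that vanishes on $(-\infty,0]$ and has $\omega''(s)=\min\{s,H\}$ for $s\ge0$. This term is needed only for Theorem~\ref{thm:poly}; for Theorem~\ref{thm:lower} we take $H=0$. Note that $0\le\Psi\le100N$ and $0\le\Lambda\le\|w\|^2/2$. For $\|w\|\ge2R$ we have $\Lambda=0$ and $G\ge33M+\omega$.

Finally, let $\Theta$ vanish on $(-\infty,\frac14]$, with $\Theta'(\frac14+z)=3(4z)^2-2(4z)^3$ for $0\le z\le\frac14$ and $\Theta'=1$ on $[\frac12,\infty)$. The hard function is
\[
F=M\,\Theta(G/M).
\]
It equals $G-3M/8$ where $G\ge M/2$. For $0\le z\le\frac14$ we have $\Theta'(\frac14+z)\ge16z^2$ and $\Theta(\frac14+z)\le16z^3$.

The partial derivatives $\partial\Psi/\partial x_i$ and the gradients $\nabla x_i$ are bounded independently of $r_0\ge1$. We can therefore fix $r_0$ so that $\|\nabla_{a_i}\Psi\|\le r_0-1$ everywhere. We then take $M_0$ large enough for the inequalities below.

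\begin{lemma}\label{lem:smooth}
We have $F(0)\le M$ and $\|\nabla^2F\|\le C+H$, and $\nabla^2F$ is $C$-Lipschitz.
\end{lemma}
\begin{proof}
First, $F(0)\le5M/8+100N\le M$. Each summand of $\Psi$ involves at most three blocks and has bounded derivatives of orders one to three. Each block occurs in at most two summands. Hence $\|\nabla\Psi\|\le C\sqrt N$ and $\|\nabla^2\Psi\|,\|\nabla^3\Psi\|\le C$.

Since $|\ell'(s)|\le C|s|$ and $\ell'',\ell'''$ are bounded, the product rule gives $\|\nabla\Lambda\|\le CR$ and $\|\nabla^2\Lambda\|,\|\nabla^3\Lambda\|\le C$. As $R^2=16M$, the second and third derivatives of $M\mu$ are also bounded. The term $\omega$ has a Hessian of norm at most $H$. This Hessian is $C$-Lipschitz, because $\omega''$ is $1$-Lipschitz, $\omega''\le\|w\|$ and $\omega'\le\|w\|^2$. So the two claims about the Hessian hold for $G$.

The derivative $\Theta'(G/M)$ differs from $1$ only inside the ball of radius $2R$, where $\omega=0$ and $\|\nabla G\|\le C\sqrt M$. Since $\Theta''$ is bounded and Lipschitz, the chain rule gives the claims for $F$.
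\end{proof}

\begin{lemma}\label{lem:flow}
Every GF path of $F$ with $F(w(0))\le\max\{2M,H^3/6\}$ satisfies
\[
F(w(t))\le Ct^{-3}+CM\min\{1,(\log N/t)^3\}\qquad\text{for all }t>0 .
\]
\end{lemma}
\begin{proof}
\textbf{Part 1: Confinement.} We claim that
\begin{equation}\label{eq:radial}
\ip{w,\nabla G}\ge M/8+\|w\|\,\omega'(\|w\|-2R)\qquad\text{if }\|w\|\ge R\text{ and }G\ge M/4 .
\end{equation}
Under these conditions $G-\omega\ge M/4$ too, so it suffices to treat $\omega=0$. The functions $x_i$, $B'$ and $\varphi'$ have bounded support, and $\bar\varphi$ is non-increasing. Hence $\ip{w,\nabla\Psi}\le CN$ and $\ip{w,\nabla\Lambda}\le2\Lambda+CN$. Put $V=\frac12\|w\|^2-\Lambda\ge0$. From $\nabla G=w-(1+\mu)\nabla\Lambda-\nabla\Psi$ and $G\le V+M\mu+100N$, we get
\[
\ip{w,\nabla G}-G\ge V-\mu(2\Lambda+M)-CN .
\]
We always have $\mu(2\Lambda+M)\le2M$, and $\|w\|\ge R$ gives $V+\Lambda\ge8M$. So either $V\ge2M$, or $\Lambda\ge6M$ and $\mu(2\Lambda+M)\le13e^{-6}M\le M/16$. In both cases the right side is at least $-M/8$, which proves \eqref{eq:radial}.

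\textbf{Part 2: The flow takes a shortcut.} We show that the flow of $G$, started in the ball of radius $3R$, reaches $\{G<M/4\}$ within time $C\log N$. Suppose that it does not. By \eqref{eq:radial}, it enters the ball of radius $R$ within time $C$ and stays there. In this ball $\bar\varphi(\|w\|/R)=1$, $\omega=0$ and $\mu\ge e^{-8}$.

We have $\dot a_i=-a_i+\nabla_{a_i}\Psi$. So after a further time $\log R$, all the $a_i$ satisfy $\|a_i\|\le r_0$ and continue to do so. Call this moment time $0$. From now on $x_i=\ip{u_i,a_i}$. Dropping non-negative terms from $\dot x_i$, we have for $1\le i\le N$
\begin{align}
\dot x_i&\ge-x_i+4\varphi(x_{i-1}-1)B'(x_i)+4B'(x_i-3),\label{eq:x}\\
\dot y_i&=\lambda_iy_i+\big[\beta B'(s_i)+(1+\mu)\ell'(s_i)\big]v_i,\qquad\lambda_i=-1+2\varphi(x_i-2)B'\big(\tfrac12\|y_i\|^2\big),\label{eq:y}\\
\dot s_0&=-s_0+4\varphi(x_N-1)B'(s_0)+(1+\mu)\ell'(s_0).\label{eq:s0}
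\end{align}
These equations have three consequences.
\begin{enumerate}
\item[(i)] If $x_i\in[2,3]$, then $\dot x_i\ge1$. So the conditions $x_i\ge2$ and $x_i\ge3$ persist once they hold.
\item[(ii)] If $x_{i-1}\ge2$ and $x_i\le2$, then $\dot x_i\ge1$. So $x_i\ge3$ at most $r_0+3$ time units after $x_{i-1}\ge2$.
\item[(iii)] If $s_j\ge2$ for some $j\ge0$, then $\dot s_j\ge\mu s_j\ge e^{-8}s_j$.
\end{enumerate}
By (iii), once some $s_j$ reaches $2$, the path leaves the ball of radius $R$ within time $e^8\log R$. To obtain a contradiction, it thus suffices to show that some $s_j$ reaches $2$ by time $C\log N$. Let $t_1=\log(3R/\beta)$.

Suppose first that $x_N(t_1)\ge2$. By (i) and \eqref{eq:s0}, after time $t_1$ we have $\dot s_0\ge\max\{1,-s_0\}$ as long as $s_0\le2$. So $s_0$ reaches $2$ within a further time $\log R+3$.

Otherwise, let $i\ge1$ be the least index with $x_i(t_1)<2$. By (i), $x_i<2$ on $[0,t_1]$, so $\lambda_i=-1$ on this interval. With $y_i^\perp=y_i-s_iv_i$, equation \eqref{eq:y} gives $\|y_i^\perp(t_1)\|\le Re^{-t_1}=\beta/3$. It also gives $s_i\ge-1$ on $[\log R,t_1]$, where consequently $\dot s_i\ge\beta-s_i$ whenever $s_i<\beta$. Therefore
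\[
s_i(t_1)\ge\beta-2Re^{-t_1}=\beta/3\ge\|y_i^\perp(t_1)\| .
\]
The inequality $s_i\ge\|y_i^\perp\|$ persists, since $\frac d{dt}(s_i-\|y_i^\perp\|)\ge\lambda_i(s_i-\|y_i^\perp\|)$. By (ii), $x_i\ge3$ from time $t_1+r_0+3$ on. After that time, as long as $s_i\le2$, we have $\frac12\|y_i\|^2\le s_i^2\le4$. Hence $\lambda_i=1$ and $\dot s_i\ge s_i+\beta$, with $s_i\ge0$. So $s_i$ reaches $2$ within a further time $\log(1+2/\beta)$, as required.

\textbf{Part 3: Low levels.} We claim that $\|\nabla G\|^2\ge cM$ wherever $M/4\le G\le M/2$. At such a point $\|w\|<2R$. If $\|w\|\ge R$, the claim follows from \eqref{eq:radial}. If $\|w\|<R$, then $M\mu\le G$ gives $\Lambda\ge M\log2$. The inequality in (iii) holds at every point of this ball, so
\[
\|\nabla G\|^2\ge e^{-16}\sum_{j:\,s_j\ge2}s_j^2\ge e^{-16}\big(2\Lambda-4(N+1)\big)\ge e^{-16}M .
\]

\textbf{Part 4: The rate.} Consider a path as in the statement, and let $r(t)=\|w(t)\|-2R$. The bound on $F(w(0))$ implies $r(t)\le H$ for all $t$. While $r>0$, inequality \eqref{eq:radial} gives $\dot r\le-r^2/2$. Hence $r(t)\le2/t$. It follows that $F(w(t))\le CM+Ct^{-3}$ and $\|w(1)\|\le3R$.

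The flows of $F$ and $G$ agree on $\{G\ge M/2\}$. By Part~2, the path reaches $\{G\le M/2\}$ by time $t_*=C\log N$. After that, by Part~3, the quantity $z=G/M-\frac14$ satisfies $\dot z\le-cz^2$ as long as it is positive. So $F(w(t))\le CM(t-t_*)^{-3}$. Use this bound for $t\ge2t_*$ and the previous one for $t<2t_*$.
\end{proof}

\paragraph{The oracle.} Let $k(w)=\max\{i\in\{0,\dots,N\}:x_i>1\}$. The noise at $w$ has independent centered Gaussian coordinates. Their variance is $\sigma^2/(12m)$ in the blocks $a_{k(w)}$ and $a_{k(w)+1}$ (those that exist), $\sigma^2/(12m(N+1))$ in all the blocks $y_j$, and zero elsewhere. The variances sum to at most $\sigma^2/4$. Hence $\E\exp(\|\xi\|^2/\sigma^2)\le(1-\frac12)^{-1/2}\le2$ at every point.

\begin{lemma}\label{lem:info}
Let $T\le c\sigma^2N$, and let $m$ be large enough in terms of $N$ and $T$. Draw the hidden vectors independently and uniformly from the unit sphere. Then every algorithm making $T$ queries has $F(\widehat w)\ge5M/8$ with probability at least $4/5$.
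\end{lemma}
\begin{proof}
Number the queries $w_1,\dots,w_T$ and put $w_{T+1}=\widehat w$. Call $w$ a \emph{hit} if $\|w\|<2R$ and some $s_j>1$. At any other point $\Lambda=0$ and $\nabla\Lambda=0$. There, $F\ge5M/8$ and $\nabla F=\nabla G^\circ$, where
\[
G^\circ=\tfrac12\|w\|^2-\Psi+\omega(\|w\|-2R).
\]
So the runs on $F$ and on $G^\circ$, with the same noise, agree up to and including the first hit. It suffices to show that the run on $G^\circ$ has no hit with probability at least $4/5$. In that run, let $T_i$ be the first $t\le T+1$ with $k(w_t)\ge i$, or $\infty$ if there is none. Note that $T_0=1$.

\textbf{Part 1: The chain is slow.} Fix $1\le i\le N$ and $n=c_1\sigma^2$, and let $E_i=\{T_i<\infty,\ T_i-T_{i-1}\le n\}$. As a reference oracle, replace $u_i,\dots,u_N$ by $0$ in $G^\circ$ and in the definition of the noise. Stop when the point with index $\min\{T_i,T_{i-1}+\lfloor n\rfloor,T+1\}$ has been issued, before it is answered. Under both oracles, these times are defined through the true hidden vectors.

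Every answered query has $x_j\le1$ for all $j\ge i$. At such a point the two oracles have the same covariance, and their means differ by
\[
\nabla\big[4\varphi(x_{i-1}-1)(B(x_i)-B(0))\big].
\]
This vector vanishes unless $k(w)=i-1$. In that case it has norm at most $C$ and lies in the noisy blocks $a_{i-1}$ and $a_i$. At most $n$ answered queries are of this kind, so the total divergence is at most $Cnm/\sigma^2=Cc_1m$.

The unstopped run against the reference oracle is independent of $u_i,\dots,u_N$. Moreover, $x_j>1$ requires $\|a_j\|<2r_0$ and $\ip{u_j,a_j}>1$. By Lemma~\ref{lem:conc}(c), the reference probability of $E_i$ is at most $N(T+1)e^{-m/(8r_0^2)}$. Lemma~\ref{lem:kl} now gives
\[
\Pr(E_i)\le\frac{Cc_1m+\log2}{m/(8r_0^2)-\log(N(T+1))}\le\frac1{20}
\]
for a small absolute constant $c_1$ and large $m$. Take $c\le c_1/2$. If $T_N<\infty$, then $\sum_i(T_i-T_{i-1})\le T\le nN/2$, so at least $N/2$ of the events $E_i$ occur. Markov's inequality gives $\Pr(T_N<\infty)\le1/10$.

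\textbf{Part 2: The shortcuts stay hidden.} Let $E$ be the event that a hit occurs at an index at most $\min\{T_N,T+1\}$. As a reference oracle, replace every $v_j$ by $0$. Stop when the point with index $\min\{T_N,T+1\}$ has been issued. Every answered query has $x_N\le1$, so the means differ by $\beta\sum_{i\ge1}B'(s_i)v_i$, with $v_i$ placed in the block $y_i$. The total divergence is at most $6T\beta^2N(N+1)m/\sigma^2\le Ccm/N$.

The reference run is independent of the $v_j$. So the reference probability of $E$ is at most $(N+1)(T+1)e^{-m/(8R^2)}$. Since $R^2=16M_0N$, Lemma~\ref{lem:kl} gives $\Pr(E)\le1/10$ for small $c$ and large $m$. If $T_N=\infty$ and $E$ fails, there is no hit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0$ be a large absolute constant. Suppose first that $\bar K\ge K_0$. Take $H=0$ and $N=\lfloor c_2\bar K/\log^3\bar K\rfloor\ge2$, and rescale the instance with
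\begin{equation}\label{eq:scale}
D=2\eps/M,\qquad h=\tau/(C_2\log N).
\end{equation}
For a large absolute constant $C_2$, Lemma~\ref{lem:flow} gives (b). By Lemma~\ref{lem:smooth}, $F(0)\le2\eps$ and the Hessian has norm at most $C/h$. This is at most $L/2$ for small $c$, because $\log N\le cL\tau$. The square of the Lipschitz constant of the Hessian is at most
\[
\frac C{Dh^3}\le\frac{CN\log^3N}{\eps\tau^3}\le\frac{\bar K}{2\eps\tau^3}\le\rho^2
\]
for small $c_2$. This proves (a). The noise level at unit scale is $\sigma\sqrt{h/D}$. So Lemma~\ref{lem:info} applies whenever $T\le c\sigma^2hN/D$, and this threshold is of order $\sigma^2\tau N^2/(\eps\log N)$. By averaging, some fixed choice of the hidden vectors gives $F(\widehat w)\ge5\eps/4$ with probability at least $4/5$.

If $\bar K<K_0$, we use the standard two-point argument. Let $F_\pm(w)=\frac\lambda2(w\mp a)^2$ on $\R$, with $a>0$ and $\lambda a^2=4\eps$, and let the noise be $\mathcal N(0,\sigma^2/4)$. The divergence per query is $32\lambda\eps/\sigma^2$. If
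\begin{equation}\label{eq:two}
T\le\sigma^2/(144\lambda\eps),
\end{equation}
then by Pinsker's inequality the two transcripts are within total variation distance $1/3$. So for one of the two signs, $F_\pm(\widehat w)\ge2\eps$ with probability at least $1/3$. With $\lambda=2/\tau\le L$, properties (a) and (b) hold, since $e^{-4}\le1/32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Replace the oracle by the exact gradient outside $\{F\le\Delta\}$, so that the noise bound holds everywhere. We will show that with probability at least $1-\delta$ the modified run stays in this set up to time $T$, in which case it equals the original run. For the analysis, we continue it up to time $2T$.

Fix a starting time $t_0\le T$. Let $w=w_{t_0}$, and let $b,J,Q$ be as in \eqref{eq:taylor}. Write $x_t=w_{t_0+t}-w$, and index the noise from $t_0$ in the same way. Define $q_t=P_-\nabla Q(x_t)$ and, for $t\ge1$,
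\[
S_t=J_++\frac I{\eta t},\qquad\zeta_t=-\eta\sum_{s<t}(I-\eta J_+)^{t-1-s}P_+\xi_s .
\]
We have $0\preceq\eta J_+\preceq I$, and $a(1-a)^{2k}\le1/(k+1)$ for $a\in[0,1]$. Hence
\begin{equation}\label{eq:filter}
\big\|S_t^{1/2}(I-\eta J_+)^k\big\|^2\le\frac2{\eta(k+1)}\qquad(0\le k<t).
\end{equation}

\begin{lemma}\label{lem:event}
Let $\nu=C\eta\sigma^2\log^2(2T/\delta)$. With probability at least $1-\delta$, the following hold for all $0\le t_0\le T$ and $1\le t\le T$:
\begin{gather}
\eta\|\xi_{t-1}\|^2\le\nu,\qquad\Big\|\eta\sum_{s<t}P_-\xi_s\Big\|^2\le\eta t\nu,\qquad\|S_t^{1/2}\zeta_t\|^2\le\nu,\label{eq:N1}\\
-\eta\sum_{s<t}\ip{q_s,\xi_s}\le\frac\eta4\sum_{s<t}\|q_s\|^2+\nu .\label{eq:N2}
\end{gather}
\end{lemma}
\begin{proof}
There is nothing to prove for GD. Otherwise, condition on the past at time $t_0$. The bounds \eqref{eq:N1} follow from Lemma~\ref{lem:conc}(a). For the third, \eqref{eq:filter} allows $\sigma_s^2=2\eta\sigma^2/(t-s)$, and these numbers sum to at most $2\eta\sigma^2(1+\log t)$. Since $q_s$ is determined before $\xi_s$ is drawn, Lemma~\ref{lem:conc}(b) shows that
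\[
\exp\Big(-\sum_{s<t}\frac{\ip{q_s,\xi_s}}{4\sigma^2}-\sum_{s<t}\frac{\|q_s\|^2}{16\sigma^2}\Big)
\]
is a supermartingale. Markov's inequality gives \eqref{eq:N2}. Take a union bound over the $4T(T+1)$ inequalities.
\end{proof}

The rest of the argument is deterministic on this event.

\begin{lemma}[Descent over one block]\label{lem:block}
There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $1\le n\le T$, $h=\eta n$ and $D>0$ satisfy $\rho^2Dh^3\le\kappa$ and $\nu\le\kappa D$. Let $t^*$ be the first $t\le n$ with $F(w+x_t)\le F(w)-D$, or $\infty$ if there is none. On the event of Lemma~\ref{lem:event}:
\begin{enumerate}
\item[(a)] $F(w+x_t)\le F(w)+D$ for all $t\le\min\{t^*,n\}$;
\item[(b)] if $\|\nabla F(u)\|^2\ge9D/h$ whenever $|F(u)-F(w)|\le2D$, then $t^*\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $D=h=1$. Then $\eta=1/n$, $\rho\le\sqrt\kappa$ and $\nu\le\kappa$. We write $\vartheta$ for any quantity in $[0,C\sqrt\kappa]$.

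Let $d_0=0$ and $d_{s+1}=d_s-\eta p_s$, where $p_s=P_+\nabla Q(d_s)$. This is exact GD on the convex part of $Q$. Put $v_s=d_s+P_-x_s$. Then $\nabla Q(v_s)=p_s+q_s$, and we define
\[
\Gamma_t=\eta\sum_{s<t}\|\nabla Q(v_s)\|^2=\eta\sum_{s<t}\big(\|p_s\|^2+\|q_s\|^2\big).
\]
We prove by induction that, for every $t\le n$ with $t<t^*$,
\begin{equation}\label{eq:ind}
\|x_t\|\le2,\quad\|v_t\|\le2,\quad\Gamma_t\le3,\quad F(w+x_t)\le F(w)+1,\quad|F(w+v_t)-F(w)|\le2 .
\end{equation}
This is clear for $t=0$. Let $t\ge1$ and assume \eqref{eq:ind} at all earlier times.

\emph{The last step is short.} Let $g=\nabla F(w+x_{t-1})$. Since $\eta\le1/L$,
\[
F(w+x_t)\le F(w+x_{t-1})-\tfrac\eta2\|g\|^2+\tfrac\eta2\|\xi_{t-1}\|^2 .
\]
As $t<t^*$, this gives $\eta\|g\|^2\le4+\nu\le5$. So $\|x_t\|\le2+\sqrt\eta(\sqrt5+1)\le6$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:Qlow}
Q(x_t)\ge-1-\vartheta .
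\end{equation}
For $s<t$, the errors $e_s=\nabla F(w+x_s)-\nabla Q(x_s)$ satisfy $\|e_s\|\le2\rho$.

\emph{The auxiliary sequence descends.} We have $v_{s+1}-v_s=-\eta(p_s+q_s+P_-e_s+P_-\xi_s)$. The quadratic $Q$ is concave on the range of $P_-$, and $\eta\|J\|\le1$. Therefore
\[
Q(v_{s+1})\le Q(v_s)-\tfrac\eta2\|p_s\|^2-\eta\ip{q_s,q_s+e_s+\xi_s}.
\]
Sum this over $s<t$, using \eqref{eq:N2} and $-\ip{q_s,e_s}\le\frac14\|q_s\|^2+\|e_s\|^2$. Also sum the increments of $v_s$, using Cauchy--Schwarz, \eqref{eq:N1} and $\eta t\le1$. We obtain
\begin{equation}\label{eq:v}
Q(v_t)\le-\tfrac12\Gamma_t+\vartheta,\qquad\|v_t\|\le\sqrt{\Gamma_t}+\vartheta .
\end{equation}

\emph{SGD stays near it.} The difference $x_t-v_t$ lies in the range of $P_+$, and unrolling the recursions gives
\[
x_t-v_t=\zeta_t-\eta\sum_{s<t}(I-\eta J_+)^{t-1-s}P_+e_s .
\]
By \eqref{eq:filter} and \eqref{eq:N1},
\[
\|S_t^{1/2}(x_t-v_t)\|\le\sqrt\nu+2\rho\sqrt{2\eta}\sum_{k=1}^tk^{-1/2}\le\vartheta .
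\]
In particular, $\|x_t-v_t\|\le\vartheta\sqrt{\eta t}$. Since $p_{s+1}=(I-\eta J_+)p_s$, the norms $\|p_s\|$ are non-increasing, so $\eta t\|p_t\|^2\le\Gamma_t$. Hence
\begin{equation}\label{eq:xv}
Q(x_t)-Q(v_t)=\ip{p_t,x_t-v_t}+\tfrac12\|J_+^{1/2}(x_t-v_t)\|^2\le\vartheta\sqrt{\Gamma_t}+\vartheta\le\tfrac18\Gamma_t+\vartheta .
\end{equation}

\emph{Closing the induction.} Combining \eqref{eq:Qlow}, \eqref{eq:v} and \eqref{eq:xv} gives $-1-\vartheta\le Q(x_t)\le-\frac38\Gamma_t+\vartheta$. For small $\kappa$ it follows that $\Gamma_t\le3$, and then that $\|v_t\|,\|x_t\|\le\sqrt3+\vartheta\le2$. The same inequalities give $Q(x_t)\le\vartheta$ and $-\frac{11}8-\vartheta\le Q(v_t)\le\vartheta$. With \eqref{eq:taylor}, this proves \eqref{eq:ind}, and hence (a).

For (b), suppose that $t^*=\infty$. By \eqref{eq:ind} and the hypothesis, $\|\nabla F(w+v_s)\|\ge3$ for all $s\le n$. So $\|\nabla Q(v_s)\|\ge3-2\rho\ge2$ and $\Gamma_n\ge4$. This contradicts \eqref{eq:ind}.
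\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Work on the event of Lemma~\ref{lem:event}. Let $c_0=\min\{1/36,\kappa/8\}$ and set
\[
D_j=c_0z_j/K(z_j),\qquad n_j=\lceil\tau(z_j)/\eta\rceil,\qquad h_j=\eta n_j\in[\tau(z_j),2\tau(z_j)] .
\]
Then $n_j\le T$ and $\rho^2D_jh_j^3\le\kappa$. The sequence $D_j$ is non-decreasing, because $K(z)/z=1/z+\rho^2\tau(z)^3$ is non-increasing. So the condition on $\eta$ gives $\nu\le\kappa D_0\le\kappa D_j$.

Divide the run into consecutive blocks as follows. A block that starts at loss $f\in(\eps/2,\Delta/2]$ is \emph{high}, and its level is the $j\ge0$ with $4z_j<f\le8z_j$. A block that starts at loss $f\le\eps/2$ is \emph{low}, and has level $0$. A block of level $j$ lasts $\min\{t^*,n_j\}$ steps, where $t^*$ is as in Lemma~\ref{lem:block} with $D=D_j$ and $n=n_j$.

In a high block $z_j\le\Delta/8$, and $|F(u)-f|\le2D_j$ implies $2z_j\le F(u)\le\Delta-z_j$. For such $u$, inequality \eqref{eq:KL} gives $\|\nabla F(u)\|^2\ge9D_j/h_j$. By Lemma~\ref{lem:block}, a high block therefore ends at loss at most $f-D_j$. A low block ends at loss at most $\eps/2+D_0\le\Delta/2$. So every block starts in $\{F\le\Delta/2\}$, and by Lemma~\ref{lem:block}(a) every iterate lies in $\{F\le\Delta\}$.

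Before the first low block, there are at most $4z_j/D_j+1\le5K(z_j)/c_0$ blocks of level $j$. Together, all these blocks take at most $10\,\mathcal T(\eps)/(c_0\eta)\le T$ steps. Hence a low block starts by time $T$. By induction, every later block starts at loss at most $\eps/2+D_0$, and so has level $0$. It follows that $F(w_T)\le\eps/2+2D_0\le\eps$.
\end{proof}

\section{Proofs from Section~\ref{sec:ex}}

\subsection{Proof of Theorem~\ref{thm:poly}}

\paragraph{Upper bound.} Let $\tau(z)=\max\{(A/z)^{1/p},1/L\}$. For $p\le3$, we have $K(z)=O(z^{1-3/p})$ and $\mathcal T(\eps)=O(\eps^{1-4/p})$. Theorem~\ref{thm:sgd} applies with $\eta$ of order $\eps^{3/p}/\log^2(2T/\delta)$, as soon as $T/\log^2(2T/\delta)$ exceeds a constant multiple of $\eps^{1-7/p}$. Solving for $\eps$ gives
\[
F(w_T)=O\Big(\big(T^{-1}\log^2(2T/\delta)\big)^{p/(7-p)}\Big).
\]

For $p>3$, we have $z\tau(z)^3\to0$ as $z\to0$. Proposition~\ref{prop:gap} gives $\|\nabla F\|^2\ge\lambda F$ on $\{F\le z_*\}$, where $z_*,\lambda>0$ depend only on the parameters of the class. So $z\mapsto\tau(z_*)+\lambda^{-1}\max\{0,\log(z_*/z)\}$ is also a flow time. For this flow time, $K$ is bounded and $\mathcal T(\eps)=O(\log^2(1/\eps))$. Theorem~\ref{thm:sgd} then gives $F(w_T)=O(T^{-1}\log^4(2T/\delta))$.

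\paragraph{Lower bound.} We take $w_0=0$ and let $\eps$ be small. For $p>3$, use the quadratics $F_\pm$ with $\lambda=1$. They belong to $\mathcal F_p$ if $L\ge1$ and $A\ge\Delta\sup_{t>0}t^pe^{-2t}$. The claim follows from \eqref{eq:two}.

For $p\le3$, put $\tau=(K_0/\rho^2)^{1/3}\eps^{-1/p}$. For small $\eps$, we have $\bar K=1+K_0\eps^{1-3/p}\ge K_0$. Use the instance from the proof of Theorem~\ref{thm:lower} with the scaling \eqref{eq:scale}, but with $H=Lh/2$. Its Hessian has norm at most $(C+H)/h\le L$, and neither the Lipschitz bound on the Hessian nor Lemma~\ref{lem:info} depends on $H$.

The choice of $N$ gives $c\le\rho^2Dh^3\le C$. So $DH^3/6\ge cL^3/\rho^2\ge\Delta$ once $L\ge C(\rho^2\Delta)^{1/3}$. By Lemma~\ref{lem:flow}, every GF path starting in $\{F\le\Delta\}$ then satisfies
\begin{align*}
F(w(t))&\le\min\Big\{\Delta,\frac C{\rho^2t^3}\Big\}+C\eps\min\{1,(\tau/t)^3\}\\
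&\le\big(\Delta^{1-p/3}(C/\rho^2)^{p/3}+C\eps\tau^p\big)\,t^{-p}.
\end{align*}
Since $\eps\tau^p=(K_0/\rho^2)^{p/3}$, the coefficient depends only on $p,\rho,\Delta$. The instance therefore lies in $\mathcal F_p$ once $A$ exceeds this coefficient. Every algorithm has error above $\eps$ on some such instance, with probability at least $4/5$, unless
\[
T\ge c\,\frac{\sigma^2\tau\bar K^2}{\eps\log^7(2\bar K)}=\Omega\Big(\frac{\eps^{1-7/p}}{\log^7(1/\eps)}\Big).
\]
Taking $\eps$ to be a small multiple of $(T\log^7T)^{-p/(7-p)}$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:init}}

Let $\Delta'=F(w_0)+\Delta$. Compose $F$ with a smooth non-decreasing function that is the identity on $[0,2\Delta']$ and constant on $[3\Delta',\infty)$. The result $\widetilde F$ has bounded derivatives of orders one to three, so it satisfies Assumption~\ref{ass:reg}. It also satisfies \eqref{eq:rate}. Use the given oracle on $\{F\le\Delta'\}$ and the exact gradient of $\widetilde F$ elsewhere, so that $\sigma^2=\psi(\Delta')$ is a valid noise level everywhere. The runs on $F$ and $\widetilde F$ agree as long as they stay in $\{F\le\Delta'\}$.

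Choose $\eta$ and $\eps$ as in the proof of Theorem~\ref{thm:poly}(a), with constants such that Theorem~\ref{thm:sgd} applies with failure probability $\delta/2$ to every horizon in $[T/2,T]$. Then $\eta\to0$ and $\eta T\to\infty$ as $T\to\infty$. Fix $t_1$ such that the GF path from $w_0$ has $F(w(t_1))\le\Delta/4$, and let $n=\lceil t_1/\eta\rceil$. The discrete Gr\"onwall inequality gives
\[
\max_{k\le n}\|w_k-w(k\eta)\|\le e^{L\eta n}\Big(n\eta^2L\sup\|\nabla\widetilde F\|+\max_{k\le n}\Big\|\eta\sum_{s<k}\xi_s\Big\|\Big).
\]
By Doob's inequality, the last maximum has second moment at most $4n\eta^2\sigma^2$. So the right side tends to $0$ in probability. For large $T$ we have $n\le T/2$, and with probability at least $1-\delta/2$ the first $n$ iterates stay in $\{F\le\Delta'\}$ and $F(w_n)\le\Delta/2$. Apply Theorem~\ref{thm:sgd} from $w_n$ to the remaining $T-n$ steps. \qed

\end{document}
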